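# How much does it help to know the target function in likelihood-free inference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best choice of simulation parameters in likelihood-free inference depends on the function whose posterior expectation is wanted. Often that function is chosen only after the simulations have been run. We ask how many extra simulations this costs, in the worst case over the test functions of an integral probability metric. For the Lipschitz functions that define the Wasserstein distance, we prove that the cost is at most a factor of 9, for every prior, likelihood and metric, in every dimension. The factor can reach 2. The classical change-of-density argument gives a constant for Hilbert balls, but for Lipschitz functions it gives a bound that grows with the parameter space. We also find a design under which every importance-weighted Lipschitz function has exponential tails, which is impossible for Hilbert balls. On any compact parameter space, a two-round algorithm that knows neither the likelihood nor the target comes within the factor 9 of every algorithm that is told the target. The standard generic designs lose an unbounded factor.

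## 1 Introduction

When a model can be simulated but its likelihood cannot be evaluated, one must decide at which parameter values to run the simulations. Forrow and Baker [1] proposed scoring that decision by the mean squared error (MSE) of a posterior expectation. They derived the optimal distribution of simulation parameters, which depends strongly on the target function $f$. The possibility of tailoring simulations to $f$ was one of their reasons for preferring this score to integral probability metrics (IPMs), which take a supremum over a class of functions.

Simulations are often run before anyone has settled which expectations to report. This suggests a question lying between the two kinds of score. Suppose we know only that $f$ belongs to the test class of an IPM. How many more simulations are needed to guarantee a given MSE if $f$ is revealed after the simulations, rather than before?

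We show that the answer is a bounded factor for all three IPMs considered in [1]: total variation, maximum mean discrepancy (MMD) and the Wasserstein distance. The first case is elementary and the second follows from known results. The Wasserstein case is our main theorem.

Sections 1.1 and 1.2 define the problem and review earlier work. Section 2 treats discrete parameters. Section 3 allows continuous parameters, an unknown likelihood and arbitrary adaptive competitors. Proofs are in the supplement.

### 1.1 Likelihood-free inference

We begin with parameter values $\theta_1,\dots,\theta_k$ and observed data $x^*$. A simulation is *accepted* if its output equals $x^*$.

| Symbol | Meaning |
|---|---|
| $\pi_i$, $p_i$ | Prior probability and likelihood $p(x^*\mid\theta_i)$ |
| $Z$ | Evidence $\sum_i\pi_ip_i$, assumed positive |
| $\rho_i$ | Posterior probability $\pi_ip_i/Z$ |
| $\bar f$, $Y_f$ | Posterior mean of $f$, and the centred function $f-\bar f$ |
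| $N$, $q_i$ | Simulation budget, and the fraction spent at $\theta_i$ |

We call $q$ a *design*. If each likelihood is estimated by its acceptance frequency, the estimate of $\bar f$ has asymptotic MSE $V(q,f)/N$, where [1, Section 2]

$$
V(q,f)=\sum_i\frac{w_i^2\,Y_f(\theta_i)^2}{q_i},\qquad w_i=\frac{\pi_i\sqrt{p_i(1-p_i)}}{Z}.\tag{1}
$$

We take $0/0=0$. If parameters are instead drawn independently from $q$ and importance weighted, the same formula holds with $w_i=\pi_i\sqrt{p_i}/Z$. Our main inequality holds for arbitrary nonnegative weights, so it covers both schemes.

Write $w(g)=\sum_iw_ig(\theta_i)$. The design targeted at $f$ is $q_i\propto w_i|Y_f(\theta_i)|$, and it achieves

$$
\min_qV(q,f)=w(|Y_f|)^2.\tag{2}
$$

### 1.2 Scoring a design over a class of functions

#### 1.2.1 The price of not knowing the target

For a class $\mathcal F$ whose centred functions are uniformly bounded, set

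$$
A=\sup_{f\in\mathcal F}\ \min_qV(q,f),\qquad B=\min_q\ \sup_{f\in\mathcal F}V(q,f).\tag{3}
$$

To guarantee a small MSE $\varepsilon^2$ for whichever $f\in\mathcal F$ is requested, about $A/\varepsilon^2$ simulations are needed if the request comes first. If it comes last, about $B/\varepsilon^2$ are needed. We call $B/A\ge1$ the *price* of not knowing the target.

In both quantities the supremum is outside the expectation over simulations. They therefore avoid the slow $N^{-1/D}$ convergence of the Wasserstein distance in $D$ dimensions.

#### 1.2.2 Related results

Optimal designs for a given list of functions are classical in survey sampling [2] and importance sampling [3]. Worst cases over a set of target distributions are studied in [4]. For a whole class of functions, a natural choice is the *envelope design*

$$
q_i\propto w_i\sup_{f\in\mathcal F}|Y_f(\theta_i)|,
$$

whose counterpart for reproducing kernel Hilbert spaces appears in [5, 6].

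The closest result is due to Hinrichs [7]. For the unit ball of a Hilbert space of functions, he used the little Grothendieck theorem to find one importance density whose worst-case variance is at most $\pi/2$ times the largest squared $L^1$ norm. This settles our question for MMD.

The argument forms Gaussian sums of test functions. For Lipschitz functions on $k$ points, such sums can have Lipschitz constant of order $\sqrt{\log k}$, and the argument bounds the price only by $2\pi\log k$ (Section S5). We know of no earlier bound that is independent of the metric space.

We use maxima in place of Gaussian sums. Passing from estimates on maxima to a change of density is an idea from the factorization theory of Nikishin, Maurey and Pisier [8, 9]. The new ingredient is the maximal inequality in Lemma 1.

## 2 Choosing discrete parameters for a whole class

The optimal design for a class resembles the design for one function, with $|Y_f|$ replaced by a root mean square. Let $\mathcal K\subset\mathbb R^k$ be the closed convex hull of the vectors $Y_f^2$, $f\in\mathcal F$. Convex duality (Section S1) gives

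$$
\sqrt B=\max_{v\in\mathcal K}w(\sqrt v),\qquad q_i^*\propto w_i\sqrt{v_i^*},\tag{4}
$$

where $v^*$ attains the maximum. To bound the price, we must show that no mixture of test functions is much harder than the hardest single function.

Give the parameter space any metric $d$, and let $\mathrm{Lip}_1$ be the class of 1-Lipschitz functions.

**Theorem 1.** *For $\mathcal F=\mathrm{Lip}_1$, every finite metric space, every probability vector $\rho$ and all weights $w_i\ge0$,*

$$
B\le 9A.
$$

*The constant cannot be replaced by anything smaller than 2.*

Replacing $d$ by $d^s$ or $\min(d,2)$ gives the same bound for Hölder classes with exponent $s\le1$ and for bounded Lipschitz functions.

The proof uses the fact that a maximum of 1-Lipschitz functions is again 1-Lipschitz. If many test functions were large in different places, the maximum of a suitable group of them would be a single very hard target. The following lemma makes this quantitative.

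**Lemma 1.** *Let $a=\sqrt A$ for the class $\mathrm{Lip}_1$. If $G_1,\dots,G_m\in\mathrm{Lip}_1$ are nonnegative and $w(G_t)\le a$ for each $t$, then*

$$
w\Big(\max_{t\le m}G_t\Big)\le\phi(m)\,a,\tag{5}
$$

*where $\phi(1)=1$ and $\phi(m)=2+\log_2(m-1)$ for $m\ge2$.*

A root mean square is bounded by the expected maximum of a random number of independent copies. Averaging (5) over that number gives $\sqrt B\le3a$ (Sections S2 and S3).

The logarithmic growth in (5) controls much more than the variance.

**Theorem 2.** *Let $k\ge2$, $\mathcal F=\mathrm{Lip}_1$ and all $w_i>0$. There is a design $q$ such that, for every $f\in\mathrm{Lip}_1$,*

$$
\sum_iq_i\exp\left(\frac{w_i|Y_f(\theta_i)|}{100\sqrt A\;q_i}\right)\le2.\tag{6}
$$

Thus, on any finite metric space, first-moment concentration of Lipschitz functions improves to exponential concentration after a change of density. Milman [10] proved such an improvement without changing the density, under convexity assumptions. A graph-theoretic relative is the extraction of large expanding subgraphs [11].

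The exponential tail is the best possible. For Hilbert balls, even the corresponding third-moment bound fails (Section S5).

Theorem 2 also gives a finite-sample guarantee.

**Corollary.** *Suppose all $\pi_i,p_i>0$, and use the weights $w_i=\pi_i\sqrt{p_i}/Z$. There is one importance distribution with the following property. For every $f\in\mathrm{Lip}_1$, $t>0$ and $N\ge16t/\min_ip_i$, the self-normalized estimate of $\bar f$ has error at most $C\sqrt{At/N}$ with probability at least $1-3e^{-t}$. The constant $C$ is universal.*

### 2.1 Different classes have different prices

The table compares the Lipschitz class with three others. The remaining entries are derived in Section S5.

| Test functions | Associated distance | Supremum of the price over models |
|---|---|---|
| 1-Lipschitz, any metric | Wasserstein | Between $2$ and $9$ |
| Bounded by 1 | Total variation | Between $4/3$ and $2$ |
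| Hilbert unit ball | MMD | $\pi/2$, as in [7] |
| Indicators of single values, $k\ge2$ | Largest error in a model probability | Greater than $k/4$ |

The last row shows that a bounded price is not automatic. It also shows what Theorem 1 leaves open to targeting: a particular easy function may still gain a great deal. What targeting cannot improve by more than a constant is the guarantee for the whole class.

### 2.2 Generic designs do not achieve a bounded price

The designs compared in [1] include the prior, the posterior, inverse binomial sampling, the maximizer of effective sample size [12], and the minimizer of unnormalized posterior error. None satisfies Theorem 1 with any constant. Neither does the envelope design.

Section S5 gives a model with $J$ binary parameters and one additional outlying value. In that model, each of these designs has

$$
\sup_{f\in\mathrm{Lip}_1}V(q,f)\ge\frac{\sqrt J}{50}\,A.
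$$

The first five ignore the metric. The envelope design uses it, but overspends on a cluster whose diameter is much larger than the typical fluctuation of a Lipschitz function.

## 3 Continuous parameters

So far the design has depended on the likelihood, and the competitors have been fixed designs. We now remove both restrictions.

Let $(\Theta,d)$ be a compact metric space with prior $\Pi$. Let $L(\theta)=p(x^*\mid\theta)$ be measurable, with $Z=\int L\,d\Pi>0$. We assume no smoothness of $L$. The analogue of $A$ is

$$
A(L)=\sup_{f\in\mathrm{Lip}_1}\left(\frac1Z\int|f-\bar f|\sqrt{L(1-L)}\,d\Pi\right)^2.
$$

An algorithm runs at most $N$ simulations, may choose each parameter using all earlier results, and returns an estimate $\hat f$. We score it by its local worst-case risk

$$
\mathcal R(L)=\lim_{r\downarrow0}\ \limsup_{N\to\infty}\ N\sup_{f\in\mathrm{Lip}_1}\ \sup_{\|L'-L\|_\infty\le r}\mathbb E_{L'}\big[(\hat f-\bar f_{L'})^2\big].
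$$

Here $\bar f_{L'}$ is the posterior mean under the likelihood $L'$. The supremum over nearby likelihoods rules out algorithms that simply guess $L$.

By compactness, we can partition $\Theta$ into $k\le N^{1/8}$ Borel cells $\Omega_i$ whose largest diameter tends to zero as $N\to\infty$. Discard cells of prior mass zero, put $\pi_i=\Pi(\Omega_i)$, and choose points $\theta_i\in\Omega_i$. Let $\eta$ be the larger of $N^{-1/8}$ and the largest cell diameter. For large $N$, we use a pilot round, as is usual in adaptive stratified sampling [13].

**Algorithm 1.**

1. In each cell, run $m=\lceil N^{3/4}\rceil$ simulations with parameters drawn from the prior restricted to that cell. Record the acceptance frequency $\tilde p_i$.
2. Compute the design $\tilde q$ in (4) for the finite model $(\theta_i,\pi_i,\tilde p_i)$. If $\tilde p=0$, or if that model has $A=0$, take $\tilde q_i=\pi_i$.
3. Set $q_i=(1-\eta)\tilde q_i+\eta\pi_i$ and $N'=N-k(m+1)$. Run $N_i=\lceil N'q_i\rceil$ new simulations in cell $i$, again from the restricted prior.
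4. Return the accepted parameters from step 3, with weights proportional to $\pi_i/N_i$. If there are none, return the prior.

Every expectation is then computed from this one approximate posterior.

**Theorem 3.** *Every algorithm, including those told $f$ before simulating, has $\mathcal R(L)\ge A(L)$. Algorithm 1, which is told neither $f$ nor $L$, has*

$$
\mathcal R(L)\le9A(L).
$$

The lower bound is a standard efficiency bound of the kind proved in [14]. Both parts are proved in Section S6.

## 4 Discussion

The optimal design for one posterior expectation can be very poor for another. Nevertheless, for each of the three standard IPM classes, one design gives nearly the same worst-case guarantee as a separate design for every function. For Lipschitz functions, the root mean squared error increases by at most a factor of three, regardless of dimension.

Several questions remain. We have not determined the exact constant between 2 and 9. We count only simulations, and we give no polynomial-time method for computing (4) over the full Lipschitz class. Finally, classes defined by bounds on higher derivatives are not closed under maxima, so our proof does not show whether their price is bounded independently of dimension.

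## References

1. A. Forrow and R. E. Baker. Measuring the accuracy of likelihood-free inference. arXiv:2112.08096.
2. J. Bethel. Sample allocation in multivariate surveys. *Survey Methodology* 15, 1989.
3. F. Llorente and L. Martino. Optimality in importance sampling: a gentle survey. arXiv:2502.07396.
4. F. Cérou, P. Héas and M. Rousset. Entropy minimizing distributions are worst-case optimal importance proposals. arXiv:2212.04292.
5. L. Plaskota, G. W. Wasilkowski and Y. Zhao. New averaging technique for approximating weighted integrals. *J. Complexity* 25, 2009.
6. F.-X. Briol, C. J. Oates, J. Cockayne, W. Y. Chen and M. Girolami. On the sampling problem for kernel quadrature. arXiv:1706.03369.
7. A. Hinrichs. Optimal importance sampling for the approximation of integrals. *J. Complexity* 26, 2010.
8. B. Maurey. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11, 1974.
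9. G. Pisier. Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. *Math. Ann.* 276, 1986.
10. E. Milman. On the role of convexity in isoperimetry, spectral gap and concentration. *Invent. Math.* 177, 2009.
11. M. Krivelevich. Finding and using expanders in locally sparse graphs. *SIAM J. Discrete Math.* 32, 2018.
12. P. Fearnhead and D. Prangle. Constructing summary statistics for approximate Bayesian computation. *J. R. Stat. Soc. B* 74, 2012.
13. P. Étoré and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodol. Comput. Appl. Probab.* 12, 2010.
14. T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
15. M. Sibuya. Generalized hypergeometric, digamma and trigamma distributions. *Ann. Inst. Statist. Math.* 31, 1979.
16. M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
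17. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
18. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

# Supplementary material

Throughout, $a=\sqrt A=\sup_{f\in\mathcal F}w(|Y_f|)$. If $a=0$, then $V$ vanishes identically, so we assume $a>0$.

## S1 Deriving the optimal design

Let $v^*$ maximize $w(\sqrt v)$ over the compact set $\mathcal K$, with maximum $b$. For every design, Cauchy–Schwarz gives

$$
\sup_fV(q,f)\ge\sum_i\frac{w_i^2v_i^*}{q_i}\ge b^2.
$$

Conversely, fix $v\in\mathcal K$. The right derivative of $s\mapsto w\big(\sqrt{(1-s)v^*+sv}\big)$ at zero is nonpositive. This forces $v_i=0$ whenever $w_i>0$ and $v_i^*=0$, since otherwise the derivative would be infinite. It also gives

$$
\sum_i\frac{w_iv_i}{\sqrt{v_i^*}}\le\sum_iw_i\sqrt{v_i^*}=b.
$$

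Taking $v=Y_f^2$ shows that $q_i^*=w_i\sqrt{v_i^*}/b$ satisfies $V(q^*,f)\le b^2$. This proves (4). Equivalently,

$$
\sqrt B=\sup\ w\Big(\sqrt{\mathbb E\,Y_f^2}\Big),\tag{S1}
$$

where the supremum is over random elements $f$ of $\mathcal F$ taking finitely many values.

## S2 The maximal inequality

We prove Lemma 1 by induction on $m$. For $m\le2$, bound the maximum by the sum. Now let $m\ge3$ and $F=\max_tG_t$.

The idea is to write $F$ as the maximum of two functions with equal posterior means. For $1\le j\le m$, define

$$
U=\max(G_1,\dots,G_{j-1},\,uG_j),\qquad U'=\max(u'G_j,\,G_{j+1},\dots,G_m).
$$

For each $j$ in turn, move $(u,u')$ along straight lines from $(0,1)$ to $(1,1)$ and then to $(1,0)$. The end of stage $j$ is the start of stage $j+1$. We obtain a continuous path of pairs $(U,U')$ from $(0,F)$ to $(F,0)$. Along the whole path, both functions are 1-Lipschitz and $\max(U,U')=F$.

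The difference of their posterior means moves from $-\bar F$ to $\bar F$, so it vanishes somewhere. At that point,

$$
w(|U-U'|)\le w(|Y_U|)+w(|Y_{U'}|)\le2a.
$$

Since $F=\tfrac12(U+U'+|U-U'|)$, the corresponding index $j$ satisfies

$$
w(F)\le a+\tfrac12w\Big(\max_{t\le j}G_t\Big)+\tfrac12w\Big(\max_{t\ge j}G_t\Big).\tag{S2}
$$

If $j=1$ or $j=m$, then (S2) gives $w(F)\le\frac32a+\frac12w(F)$. Hence $w(F)\le3a\le\phi(m)a$.

Otherwise, each maximum in (S2) involves between $2$ and $m-1$ functions. By induction and concavity of the logarithm,

$$
\frac{w(F)}a\le3+\frac{\log_2(j-1)+\log_2(m-j)}2\le3+\log_2\frac{m-1}2=\phi(m).\qquad\square
$$

## S3 Proof of Theorem 1

### S3.1 Upper bound

Let $\nu$ be a positive integer with the Sibuya distribution [15], defined by $\mathbb Ez^\nu=1-\sqrt{1-z}$. Its binomial series gives

$$
\mathbb P(\nu>i)=c_i:=\binom{2i}{i}4^{-i},\qquad\mathbb P(\nu=i)=\frac{c_i}{2i-1}.
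$$

Fix a random $f$ as in (S1). Let $G=|Y_f|$, and let $G_1,G_2,\dots$ be independent copies of $G$, independent of $\nu$. For every $\theta$ and $y\ge0$,

$$
\mathbb P\Big(\max_{t\le\nu}G_t(\theta)>y\Big)=1-\mathbb E\big[\mathbb P(G(\theta)\le y)^\nu\big]=\sqrt{\mathbb P(G(\theta)>y)}.
$$

Apply Minkowski's inequality to $G(\theta)=\int_0^\infty\mathbf 1\{G(\theta)>y\}\,dy$. This gives

$$
\sqrt{\mathbb EG(\theta)^2}\le\int_0^\infty\sqrt{\mathbb P(G(\theta)>y)}\,dy=\mathbb E\max_{t\le\nu}G_t(\theta).
$$

Every realization of $G_t$ is nonnegative and 1-Lipschitz, with $w(G_t)\le a$. Summing against $w$ and applying Lemma 1 yields $\sqrt B\le a\,\mathbb E\phi(\nu)$.

Summation by parts gives

$$
\mathbb E\phi(\nu)=1+\frac12+\sum_{i\ge2}c_i\log_2\frac i{i-1}.
$$

With $x=1/(2i-1)$, we have $(2i-1)\ln\frac i{i-1}=2\operatorname{artanh}(x)/x$, which increases with $x$. Its largest value for $i\ge2$ is therefore $3\ln2$. It follows that $\log_2\frac i{i-1}\le\frac3{2i-1}$, and

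$$
\mathbb E\phi(\nu)\le\frac32+3\,\mathbb P(\nu\ge2)=3.
$$

Thus $B\le9A$.

### S3.2 Lower bound

Take $\Theta=\{0,1\}^2$ with the Hamming metric, a uniform prior and likelihood $1/2$ everywhere. Then $w=\rho$ is uniform. Because $Y_f$ sums to zero,

$$
w(|Y_f|)=\tfrac12\max_{S\subset\Theta}\sum_{\theta\in S}Y_f(\theta).
$$

If $|S|=1$ or $3$, the sum is at most the mean distance from a point, which is $1$. If $|S|=2$, the sum equals $\frac12(\sum_Sf-\sum_{S^c}f)$. This is also at most $1$, since $S$ can be matched to its complement along edges. Hence $A\le1/4$.

The sum and the difference of the two coordinates are 1-Lipschitz. Their centred squares add to $1$ at every point. Mixing them equally in (S1) gives $B\ge1/2\ge2A$. $\square$

## S4 Exponential tails

### S4.1 Proof of Theorem 2

The ratios $w_i/a$ are unchanged by rescaling $w$, so assume $\sum_iw_i=1$.

Fix any distribution $\mu$ on the compact set $\{Y_f:f\in\mathrm{Lip}_1\}$. Let $G=|Y|$ with $Y\sim\mu$, and let $F_j$ be the maximum of $2^{2^j}$ independent copies of $G$, for $j\ge0$. By Lemma 1, every realization satisfies

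$$
\bar F_j\le w(F_j)+a\le(3+2^j)a\le4a\,2^j.
$$

Put $D_j(\theta)=\mathbb E\big(F_j(\theta)-4a\,2^j\big)_+$. Then $w(D_j)\le\mathbb E\,w(|Y_{F_j}|)\le a$. Consequently,

$$
R=4a+2\sum_{j\ge0}2^{-j}D_j\qquad\text{satisfies}\qquad w(R)\le8a.
$$

At each $\theta$, we have $2^jR\ge4a\,2^j+2D_j$. Markov's inequality gives $\mathbb P(F_j>2^jR)\le1/2$. Since $1-(1-p)^m\le1/2$ implies $p\le1/m$, we obtain

$$
\mathbb P(G>2^jR)\le2^{-2^j}.
$$

Thus $\mathbb P(G>uR)\le2^{-u/2}$ for all $u\ge1$, and

$$
\mathbb Ee^{G/(6R)}\le e^{1/6}+\frac16\int_1^\infty e^{u/6}\,2^{-u/2}\,du<2.
$$

Choosing $h=6R$ shows that, for every $\mu$,

$$
\inf_{h>0}\ \mathbb E_\mu\,w\big(he^{|Y|/h}\big)\le96a.
$$

The expression is continuous and convex in $h\in(0,\infty)^k$. It is continuous and affine in $\mu$, which ranges over a weakly compact convex set. Sion's theorem [16] therefore allows us to exchange $\inf_h$ and $\max_\mu$. We obtain one $h>0$ such that

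$$
w\big(he^{|Y_f|/h}\big)\le100a\qquad\text{for every }f\in\mathrm{Lip}_1.
$$

In particular, $w(h)\le100a$. Let $h'\ge h$ be the multiple of $h$ with $w(h')=100a$. For $y\ge0$, the quantity $h(e^{y/h}-1)$ is nonincreasing in $h$. Hence $w(h'e^{|Y_f|/h'})\le200a$. Setting $q_i=w_ih_i'/(100a)$ gives (6). $\square$

### S4.2 Proof of the corollary

Let $W=\sum_iw_i$ and $p_0=\min_ip_i$, so that $W\le p_0^{-1/2}$. Sample the index $i$ from $q'=\frac12(q+w/W)$, where $q$ satisfies (6). Let $X$ indicate acceptance, and put

$$
\zeta=\frac{X\pi_i}{Zq_i'}=\frac X{\sqrt{p_i}}\frac{w_i}{q_i'},\qquad\xi=\zeta\,Y_f(\theta_i).
$$

The estimation error is the sample mean of $\xi$ divided by the sample mean of $\zeta$.

We have $\mathbb E\zeta=1$ and $0\le\zeta\le2/p_0$. By the Chernoff bound, the denominator is at least $1/2$, except with probability $e^{-Np_0/16}\le e^{-t}$.

Also $\mathbb E\xi=0$. From (6) and $q'\ge q/2$, for integers $r\ge2$,

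$$
\mathbb E|\xi|^r\le r!\,(200a)^r\,p_0^{1-r/2}.
$$

Bernstein's inequality [17, Theorem 2.10] states that, for centred variables with $\mathbb E|\xi|^r\le\frac{r!}2vc^{r-2}$, the sample mean exceeds $\sqrt{2vt/N}+ct/N$ in absolute value with probability at most $2e^{-t}$. Take $v=2(200a)^2$ and $c=200a/\sqrt{p_0}$. Since $t/(Np_0)\le1/16$, the claim follows with $C=900$. $\square$

## S5 Other classes and examples

Every strictly positive pair $(w,\rho)$ arises from (1): take $p_i=\rho_i^2/(\rho_i^2+w_i^2)$ and $\pi_i\propto\rho_i/p_i$. We can therefore specify examples by $w$ and $\rho$.

**Gaussian sums and MMD.** Suppose $\mathcal F$ is the unit ball of a seminorm. Given a mixture of $f_t\in\mathcal F$ with probabilities $\lambda_t$, let $g=\sum_t\sqrt{\lambda_t}\,\gamma_tf_t$, with independent standard normal $\gamma_t$. Then

$$
w\Big(\sqrt{\textstyle\sum_t\lambda_tY_{f_t}^2}\Big)=\sqrt{\pi/2}\;\mathbb E\,w(|Y_g|)\le\sqrt{\pi/2}\;a\,\mathbb E\|g\|.
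$$

For a Hilbert norm, $\mathbb E\|g\|\le1$, so $B\le(\pi/2)A$. For the Lipschitz seminorm, $\|g\|$ is a maximum of fewer than $k^2$ centred Gaussians of variance at most one. This gives only $\mathbb E\|g\|\le2\sqrt{\log k}$.

The usual example shows that $\pi/2$ is sharp. Take linear functions of norm at most one, and let $w=\rho$ be a symmetric discrete approximation to the uniform distribution on the unit sphere of $\mathbb R^J$. Mixing the coordinate functions gives $B\ge1/J$. Meanwhile $JA\to2/\pi$ as the approximation is refined and then $J\to\infty$.

**Total variation.** Let $H=\sup_f|Y_f|$, so that $H_i=2(1-\rho_i)$. The envelope design satisfies $V(q,f)\le w(H)\,a$. If the values of $f$ are independent fair signs, then

$$
\mathbb E|Y_f(\theta_i)|=\mathbb E\big[1-f(\theta_i)\bar f\big]=1-\rho_i.
$$

Hence $w(H)\le2a$ and $B\le2A$.

For the lower bound, rescale the class to functions with values in $[0,1]$. Take $w=(\frac14,\frac14,\frac12)$ and $\rho=(\frac12,\frac12,0)$, which is a limit of positive examples. Every nonconstant indicator has $w(|Y_f|)=1/2$, so $A=1/4$ by convexity. Mixing the indicators of the first and third points with probabilities $1/3$ and $2/3$ gives $v=(\frac1{12},\frac1{12},\frac34)$. Thus $B\ge1/3$.

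**Single model probabilities.** Let $w=\rho$ be uniform. Then $a=2(k-1)/k^2$, while the uniform mixture of indicators gives $B\ge(k-1)/k^2$. The price exceeds $k/4$.

**Generic designs.** For $J\ge4$, take the Hamming cube $\{0,1\}^J$ together with a point $z$ at distance $J$ from every vertex. Give $z$ prior mass $\epsilon=J^{-1/2}$, spread the rest uniformly, and set the likelihood to $1/2$. Then $w$ and $\rho$ both equal the prior.

Let $c$ be the mean of a 1-Lipschitz function $f$ over the cube. Its variance there is at most $J/4$, by the Efron–Stein inequality, and $|f(z)-c|\le J$. Therefore

$$
w(|Y_f|)\le w(|f-c|)+|c-\bar f|\le\tfrac12\sqrt J+2\epsilon J=\tfrac52\sqrt J.
$$

The target $f=J\mathbf 1_{\{z\}}$ has $V(q,f)\ge J/(4q(z))\ge A/(25q(z))$.

Inverse binomial sampling is uniform over the $2^J+1$ points in this model. The other four designs from [1] equal the prior. The envelope $H(\theta)=\sum_i\rho_id(\theta,\theta_i)$ lies between $J/2$ and $J$. Every design in Section 2.2 thus has $q(z)\le2/\sqrt J$, which gives the stated bound.

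**Sharpness of exponential tails.** Let $w=\rho$ be uniform on a 3-regular expander with $k$ vertices. The spectral gap gives $A=O(1)$. Any design has a vertex with $q_i\le1/k$. For $f=d(\cdot,\theta_i)$, we have $|Y_f(\theta_i)|\ge c\log k$ for a universal $c>0$.

Put $y=1/(kq_i)\ge1$. If the exponent in (6) were raised to a power $\beta>1$, this vertex would contribute at least

$$
(ky)^{-1}\exp\big((c'y\log k)^\beta\big)
$$

for some $c'>0$. This diverges as $k\to\infty$, uniformly in $y\ge1$, whatever constant replaces 100.

For a Hilbert ball, take linear functions of norm at most one on $\{\pm e_1,\dots,\pm e_J\}$, with $w=\rho$ uniform. Then $a=J^{-1/2}$. Any design has $q(e_j)\le1/J$ for some $j$. The corresponding coordinate function satisfies

$$
\sum_iq_i\left|\frac{w_iY_f(\theta_i)}{q_i}\right|^3\ge\frac1{8J}=\frac{\sqrt J}8\,a^3.
$$

## S6 Proof of Theorem 3

### S6.1 Algorithms that know the target

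Fix $f$ and $\delta\in(0,1/2)$. For $|u|\le r<\delta$, consider $L_u=L+u\psi$, where

$$
\psi=\operatorname{sgn}(f-\bar f)\sqrt{L(1-L)}\;\mathbf 1\{\delta\le L\le1-\delta\}.
$$

Keep the distribution of rejected outputs fixed, so that only acceptance carries information about $u$.

A simulation at any parameter has Fisher information at most $1+O(r/\delta)$. The successive scores are martingale differences. Hence any adaptive experiment has information $I(u)\le N(1+O(r/\delta))$.

The function $T(u)=\bar f_{L_u}$ is continuously differentiable, with

$$
T'(0)=\frac1Z\int_{\{\delta\le L\le1-\delta\}}|f-\bar f|\sqrt{L(1-L)}\,d\Pi.
$$

Place a smooth prior on $[-r,r]$ that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality [18] bounds the Bayes MSE of every estimator below by

$$
\frac{(\mathbb ET'(u))^2}{\mathbb EI(u)+I_0}.
$$

Multiply by $N$ and let $N\to\infty$, then $r\to0$, then $\delta\to0$. Taking the supremum over $f$ gives $\mathcal R(L)\ge A(L)$.

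### S6.2 Algorithm 1

Let the true likelihood be $L'$, with $\|L'-L\|_\infty\le r<Z/2$, and let $Z'$ be its evidence. In this subsection $\bar f$ means $\bar f_{L'}$. Constants $C$ depend only on $Z$ and the diameter of $\Theta$. All estimates are uniform in $L'$ and $f\in\mathrm{Lip}_1$.

The algorithm uses at most $N$ simulations, and $N'/N\to1$. Its error never exceeds the diameter of $\Theta$, so events of probability $o(1/N)$ can be ignored.

**The pilot.** Let $p_i$ be the prior average of $L'$ over $\Omega_i$. Since $\eta^2\ge N^{-1/4}$, Hoeffding's inequality gives

$$
\max_i|\tilde p_i-p_i|\le\eta^2,
$$

except with probability $2ke^{-2N^{1/4}}$. Condition on a pilot satisfying this bound. Use tildes for quantities in the fitted finite model, and write $\tilde Y_i=f(\theta_i)-\sum_j\tilde\rho_jf(\theta_j)$.

We have $|\tilde Z-Z'|\le\eta^2$, and the fitted and true posterior cell masses differ by at most $C\eta^2$ in total. Since $f$ varies by at most $\eta$ within a cell,

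$$
|f(\theta)-\bar f-\tilde Y_i|\le C\eta\qquad(\theta\in\Omega_i).\tag{S3}
$$

**The second round.** Let $\theta_{ij}$ be the new parameters and $X_{ij}$ their acceptance indicators. Define

$$
\hat Z=\sum_i\frac{\pi_i}{N_i}\sum_jX_{ij},\qquad S=\sum_i\frac{\pi_i}{N_i}\sum_jX_{ij}\big(f(\theta_{ij})-\bar f\big).
$$

Then $\mathbb E\hat Z=Z'$ and $\mathbb ES=0$. When $\hat Z>0$, the error is $S/\hat Z$.

Since $q_i\ge\eta\pi_i$, we have $\sum_i\pi_i^2/q_i\le1/\eta$. Hoeffding's inequality gives $|\hat Z-Z'|\le\eta$, except with probability $2e^{-2\eta^3N'}=o(1/N)$. The conditional MSE is therefore at most

$$
\frac{\operatorname{var}(S)}{(Z'-\eta)^2}+o(1/N).
$$

The function $p\mapsto\sqrt{p(1-p)}$ is $\frac12$-Hölder with constant one. Together with (S3), this bounds the standard deviation of $X_{ij}(f(\theta_{ij})-\bar f)$ by

$$
|\tilde Y_i|\sqrt{\tilde p_i(1-\tilde p_i)}+C\eta.
$$

Minkowski's inequality and the optimality of $\tilde q$ now give

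$$
\sqrt{N'\operatorname{var}(S)}\le\tilde Z\sqrt{\frac{\tilde B}{1-\eta}}+C\sqrt\eta.
$$

By Theorem 1, $\tilde B\le9\tilde A\le C$. Hence $N$ times the conditional MSE is at most $9\tilde A+o(1)$.

**Returning to the continuous model.** Regard $\tilde p$ as a function that is constant on cells. The cell averages of $L$ converge to $L$ in $L^1(\Pi)$. This is immediate for continuous functions, and follows in general because they are dense and averaging is a contraction. Thus

$$
\|\tilde p-L\|_{L^1(\Pi)}\le r+o(1).
$$

By the Hölder bound and Jensen's inequality,

$$
\int\Big|\sqrt{\tilde p(1-\tilde p)}-\sqrt{L(1-L)}\Big|\,d\Pi\le\sqrt r+o(1).
$$

Every 1-Lipschitz function on the points $\theta_i$ extends to one on $\Theta$, by the formula $\min_i\{f(\theta_i)+d(\cdot,\theta_i)\}$. Also $|\bar f_{L'}-\bar f_L|\le Cr$ and $|\tilde Z-Z|\le r+\eta^2$. Combining these facts with (S3),

$$
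\sqrt{\tilde A}\le\sqrt{A(L)}+C\sqrt r+o(1).
$$

Average over the pilot, let $N\to\infty$, and then let $r\to0$. This gives $\mathcal R(L)\le9A(L)$. $\square$
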